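\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title[Stability of Multisample Tests Based on Matching]{How Stable Can a Crossmatch Test Be? A Sharp Lower Bound for Multisample Tests Based on Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Crossmatch tests compare several distributions by pairing the $N$ pooled observations and counting the pairs of each type. They are exactly distribution-free for any pairing that ignores the class labels. We determine, up to constants, how stable such a pairing can be. For every rule that pairs an i.i.d.\ sample from a non-atomic distribution, in any dimension and with any distance or none, resampling $k$ observations breaks at least $ck\log(eN/k)$ pairs on average. Consequently, the null correlation between a cross-count and its resampled version is at most $1-c(k/N)\log(eN/k)$. An explicit matching attains this order for all $k$ at once. Its tests are universally consistent and keep their asymptotic level after $o(\sqrt N/\log N)$ adversarial changes. The minimum Euclidean matching is polynomially less stable. For null samples in fixed dimension $d\ge2$, from a density bounded above and below on some cube, with high probability one can force rejection by deleting at most $N^{(d-1)/(2d-1)}\log^4N$ observations. On the line, any number of deletions tending to infinity suffices. As a by-product, we obtain a tight lower bound for strongly history-independent storage allocation.
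\end{abstract}

\maketitle

\section{Introduction}

Suppose that independent samples are drawn from $K$ unknown distributions $F_1,\ldots,F_K$, and that we wish to decide between
\begin{equation}\label{eq:hyp}
H_0:F_1=\cdots=F_K\qquad\text{and}\qquad H_1:F_1,\ldots,F_K\text{ are not all equal}.
\end{equation}
A test of \eqref{eq:hyp} is \emph{distribution-free} if the null law of its statistic is the same whatever the common distribution. This protects the level against errors in the model. It offers no protection against small edits to the data, such as discarding a few observations or measuring them again. This paper is about the effect of such edits on tests based on matching.

Many tests of \eqref{eq:hyp} build a graph on the pooled sample and count the edges between classes. Wald and Wolfowitz \cite{ww} used the sorted order on the line, and Friedman and Rafsky \cite{fr} used the minimum spanning tree. Rosenbaum \cite{rosen} obtained an exactly distribution-free multivariate test from the minimum non-bipartite matching, and Arias-Castro and Pelletier \cite{acp} proved its consistency. Petrie \cite{petrie} extended it to $K$ classes. Agarwal, Mukherjee, Bhattacharya and Zhang \cite{ambz} introduced a Mahalanobis statistic built on the whole matrix of counts, and proved limit theorems under the null and the alternative. Related tests are studied in \cite{dbs,gsbg,hs}.

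A question of stability already arises in the definition of these tests. When the pooled sample has odd size, \cite{ambz} suggests adding or dropping one point. Two analysts who drop different points hold samples that differ in one observation. How different are their matchings? For the sorted order, and for the Euclidean spanning tree in fixed dimension, one observation affects a bounded number of edges. In a matching, a point that loses its partner takes another, whose partner must move in turn. Since any label-blind matching gives a distribution-free test, one might hope to keep these chains short by choosing a better distance, or by giving up minimality. We show exactly how far this can be taken.

The closest earlier work concerns data structures. A storage allocation is \emph{strongly history-independent} if the positions of the keys depend only on the current set of keys and a random seed. When a fraction $\varepsilon$ of the slots is kept free, Berger et al.\ \cite{berger} achieve $O(1+\log(1/\varepsilon))$ expected moves per update. Kuszmaul \cite{kusz} proved a lower bound that matches this up to doubly logarithmic factors. Varma and Yoshida \cite{vy} and Yoshida and Zhou \cite{yz} study the sensitivity of matchings that must use the edges of a given graph, whereas here every pair is allowed. Parity also underlies the theorem of Holroyd, Pemantle, Peres and Schramm \cite{hpps} that a deterministic translation-equivariant matching of a Poisson process on the line has infinite mean edge length. In statistics, Broderick, Giordano and Meager \cite{bgm} measure the robustness of a conclusion by the number of deletions needed to overturn it.

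Our main result (Theorem \ref{thm:lower}) is that, for every perfect matching rule and every non-atomic distribution, resampling $k$ of $N$ i.i.d.\ observations breaks at least $ck\log(eN/k)$ pairs on average. An exact covariance formula (Proposition \ref{ppn:cov}) transfers this to the counts. The proof also removes the loss in Kuszmaul's bound (Remark \ref{rem:storage}). In Section \ref{sec:tree} we construct a matching that attains the bound and retains the null distribution and the consistency established in \cite{ambz}. In Section \ref{sec:euclid} we show that the minimum Euclidean matching falls polynomially short of this optimum, in each fixed dimension and under a mild condition on the density. In particular, polynomially fewer than $\sqrt N$ well-chosen deletions drive its type I error to one. The longer proofs are in the appendices.

\section{Stability of Multisample Tests Based on Matching}\label{sec:main}

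Let class $s\in[K]:=\{1,\ldots,K\}$ contain $N_s$ observations, where $K\ge2$ and $N=\sum_sN_s$ is even. Limits are taken with $K$ fixed and
\begin{equation}\label{eq:regime}
N_s/N\to p_s\in(0,1),\qquad s\in[K].
\end{equation}
The observations $Z_1,\ldots,Z_N$ lie in a standard Borel space and have non-atomic distributions, so they are almost surely distinct. The letters $c,C$ denote positive constants that may change from line to line.

\begin{defn}\label{def:rule}
A \emph{matching rule} assigns to each set of $N$ points, measurably, a collection of disjoint pairs of these points. It is \emph{perfect} if it always pairs every point. The rule does not see the class labels. It may use an independent random seed, and i.i.d.\ auxiliary marks attached to the observations.

Under $H_0$, choose a uniformly random set of $k$ indices and replace the corresponding observations, with their marks, by independent copies. Keep the seed and the labels. Let $M$ and $M'$ be the matchings before and after, regarded as sets of pairs of indices. The \emph{instability} of the rule is
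\[
\Delta_N(k):=\E|M\setminus M'|.
\]
\end{defn}

The minimum non-bipartite matching for any distance is a perfect rule, provided ties are broken without using the labels or the order of the data. So are greedy and approximate matchings, and matchings for distances learned from the pooled sample.

Given a perfect rule, let $a_{st}$ be the number of pairs joining classes $s$ and $t$. Put $\bm A_N=(a_{st})_{s<t}$ and $R_{K,N}=\sum_{s<t}a_{st}$. The multisample crossmatch (MCM) test rejects for small values of $Q_{K,N}$, and its Mahalanobis version (MMCM) rejects for large values of $S_{K,N}$, where
\[
Q_{K,N}=\frac{R_{K,N}-\E_{H_0}R_{K,N}}{\sqrt{\Var_{H_0}R_{K,N}}},\qquad
S_{K,N}=\big\|\Cov_{H_0}(\bm A_N)^{-1/2}(\bm A_N-\E_{H_0}\bm A_N)\big\|^2 .
\]
Under $H_0$ the labels are uniformly arranged given the pooled sample. Hence the null law of $\bm A_N$ is the same for all perfect rules. We use the following facts from \cite[Section 2]{ambz}. For $s\ne t$, $\E_{H_0}a_{st}=N_sN_t/(N-1)$. In the regime \eqref{eq:regime}, $\Cov_{H_0}(\bm A_N)/N$ has an invertible limit depending only on $(p_s)$, and the null limits of $Q_{K,N}$ and $S_{K,N}$ are $N(0,1)$ and $\chi^2_{K(K-1)/2}$. Both tests use the level $\alpha$ cutoffs of these limits, with $\alpha\in(0,1)$ fixed.

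\subsection{Exact Null Covariance}

The instability determines the covariance between the counts before and after resampling.

\begin{ppn}\label{ppn:cov}
Let $N\ge4$, and let $\bm A_N,\bm A_N'$ be the count vectors of $M,M'$ for a perfect rule. Then
\[
\Cov_{H_0}(\bm A_N,\bm A_N')=\Big(1-\frac{2(N-1)}{N(N-2)}\,\Delta_N(k)\Big)\Cov_{H_0}(\bm A_N).
\]
\end{ppn}

\begin{proof}
The law of $(M,M')$ is invariant under permutations of the indices. We may therefore take the labels to be uniformly arranged and independent of $(M,M')$. The conditional means of the counts given $(M,M')$ are then constant. Their conditional covariance is a sum, over $(e,e')\in M\times M'$, of matrices that depend only on $|e\cap e'|$.

If $m=|M\setminus M'|$, then $N/2-m$ of these terms have $|e\cap e'|=2$, and $2m$ have $|e\cap e'|=1$. So the conditional covariance is an affine function of $m$. At $m=0$ it equals $\Cov_{H_0}(\bm A_N)$. Its average vanishes when $M'$ is an independent uniform matching, and in that case $\E m=\frac N2(1-\frac1{N-1})$. These two values determine the function.
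\end{proof}

\subsection{The Lower Bound}

The next theorem also covers rules that leave some observations unmatched, as happens when a caliper is imposed.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Consider any matching rule and any non-atomic null distribution, and let $u$ be the expected number of unmatched observations. Then, for $1\le k\le N$,
\begin{equation}\label{eq:lower}
\Delta_N(k)\ \ge\ c\,k\log\frac{N}{k+u}-2k .
\end{equation}
If the rule is perfect and $N\ge4$, then, for $1\le k\le N$,
\begin{equation}\label{eq:lowerperfect}
\Delta_N(k)\ \ge\ c\,k\log\frac{eN}{k}.
\end{equation}
\end{thm}

The proof, in Appendices \ref{app:cube} and \ref{app:lower}, uses no geometry. Call a point sensitive if many different insertions or deletions would change its partner. A chain of reassignments starts at a typical point and ends at one of a few very sensitive points. If many chains merge at a point, they compete for it, and this forces most of their preceding points to be sensitive too. Sensitivity can therefore grow only by a bounded factor per step on average, and the logarithm follows.

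Theorem \ref{thm:lower} and Proposition \ref{ppn:cov} immediately give the following.

\begin{cor}\label{cor:corr}
Let $N\ge4$. For every perfect rule, under $H_0$, every nonconstant linear function of $\bm A_N$ has correlation at most
\[
1-c\,\frac kN\log\frac{eN}k
\]
with its value after $k$ observations are resampled. In particular, if $R^{(i)}_{K,N}$ is computed after resampling $Z_i$ alone, then
\[
\frac12\sum_{i=1}^N\E_{H_0}\big(R_{K,N}-R^{(i)}_{K,N}\big)^2\ \ge\ c\log N\cdot\Var_{H_0}(R_{K,N}).
\]
\end{cor}

For a sample mean the corresponding correlation is $1-k/N$. The second inequality shows that the Efron--Stein bound \cite{es} overestimates the null variance of a crossmatch statistic by an unbounded factor, however the matching is chosen.

\begin{remark}[Multivariate ranks]
Consider any label-blind rule that assigns the observations bijectively to $N$ fixed reference points, such as the optimal transport ranks used in \cite{dbs}. Pairing the reference points turns it into a perfect matching rule. Every broken pair contains an index whose rank has changed. Thus, under $H_0$, resampling $k$ observations changes at least $ck\log(eN/k)$ ranks on average.
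\end{remark}

\begin{remark}[Storage allocation]\label{rem:storage}
Suppose that sets of up to $N=\lceil(1-\varepsilon)m\rceil$ keys, from a universe of at least $3m$ keys, are stored in $m$ slots in a strongly history-independent way. Let $1/m\le\varepsilon\le1/2$. Pair the slots, and match two keys when they occupy paired slots. On sets of $N$ keys this leaves at most $\varepsilon m+1$ keys unmatched.

Apply Proposition \ref{ppn:finite}, the finite form of Theorem \ref{thm:lower}, with $k=1$ and each value of the seed. It shows that a random deletion followed by a random insertion moves at least $c\log(1/\varepsilon)-C$ keys on average. Hence the order of the upper bound in \cite{berger} is optimal as $\varepsilon\to0$, which sharpens the lower bound of \cite{kusz}.
\end{remark}

\subsection{An Optimally Stable Matching}\label{sec:tree}

Our construction combines two classical devices: the randomized search tree of Seidel and Aragon \cite{sa}, and passing one unmatched point upward, as in divide-and-conquer matching \cite{sr}.

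Fix a Borel injection $\iota$ of the sample space into $[0,1]$. On $\R^d$, one can map each coordinate into $(0,1)$ and interleave the digits. Sort the observations by $\iota$ and give them independent uniform marks. For an observation $v$, let $I_v$ be the longest run of consecutive observations that contains $v$ and in which $v$ has the largest mark. Each of the two parts of $I_v\setminus\{v\}$ is empty or of the form $I_w$, so these runs form a binary tree.

Process the tree from the leaves upward. When $v$ is reached, at most three members of $I_v$ are still unmatched. If there are at least two, pair the two leftmost. At the root all points are paired, because $N$ is even. We call the result the \emph{tree matching}. It is computed with $O(N\log N)$ comparisons.

\begin{thm}\label{thm:tree}
The tree matching has the following properties.
\begin{enumerate}
\item[(a)] For every non-atomic null distribution and all $1\le k\le N$, $\Delta_N(k)\le Ck\log(eN/k)$. For $0<u\le N$, discarding some of its pairs gives a rule that leaves at most $u$ points unmatched on average and has $\Delta_N(k)\le Ck\log(2+N/(k+u))$. Here $C$ is absolute.
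\item[(b)] Let $F_1,\ldots,F_K$ be non-atomic. With probability tending to one, for all $k$, every modification by $k$ deletions and insertions breaks at most $Ck\log N$ pairs. (Modifications must keep the points and marks distinct and the total size even.) Under $H_0$ and \eqref{eq:regime}, if $k_N=o(\sqrt N/\log N)$, the probability that some modification of size at most $k_N$ makes the MCM test reject tends to $\alpha$. The same holds for the MMCM test.
\item[(c)] If $F_1,\ldots,F_K$ have densities $f_1,\ldots,f_K$ on $\R^d$, then under \eqref{eq:regime}, for $s\ne t$,
\[
\frac{a_{st}}N\ \xrightarrow{P}\ p_sp_t\int\frac{f_sf_t}{\sum_ap_af_a}.
\]
Both tests are consistent against every such alternative.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:tree}. By part (a), the smallest instability of a perfect rule has order exactly $k\log(eN/k)$. The limit in part (c) is the one obtained in \cite{ambz} for the minimum matching.

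\section{The Minimum Euclidean Matching}\label{sec:euclid}

We now turn to the matching used in \cite{ambz,rosen}. Say that the sample can be \emph{overturned by $k$ deletions} if removing some even number, at most $k$, of observations makes both the MCM and the MMCM tests reject. The removed set may depend on the data and the labels. The tests are recomputed with the reduced class sizes. The mechanism is easiest to see on the line.

\begin{ppn}\label{ppn:line}
Assume $H_0$ and \eqref{eq:regime}, with a non-atomic distribution on $\R$, and use the minimum Euclidean matching. If $k_N\to\infty$, then with probability tending to one the sample can be overturned by $k_N$ deletions.
\end{ppn}

Indeed, deleting the two ends of a block of consecutive pairs shifts every pair in the block. In higher dimensions, parity still forces a long chain of changes between distant deleted points.

\begin{thm}\label{thm:euclid}
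Fix $d\ge2$ and assume $H_0$ and \eqref{eq:regime}. Suppose that the common distribution has a density on $\R^d$ that lies between two positive constants on some cube. For the minimum Euclidean matching:
\begin{enumerate}
\item[(a)] For all large $N$ and all $1\le k\le N$, with $c$ depending on the density,
\[
\Delta_N(k)\ \ge\ c\,k\,(N/k)^{1/d}(\log N)^{-2/d}.
\]
\item[(b)] With probability tending to one, the sample can be overturned by
\[
N^{\frac{d-1}{2d-1}}\log^4N
\]
deletions.
\end{enumerate}
\end{thm}

Both results are proved in Appendix \ref{app:euclid}. The exponent in part (b) is $1/3$ in the plane and $2/5$ in three dimensions, and it is always below $1/2$. By Theorem \ref{thm:tree}(b), the same number of deletions has no asymptotic effect on the level of the tests based on the tree matching, although their statistics have exactly the same null distribution.

\section{Discussion}

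The null distribution of the count matrix does not depend on the matching, but its stability does. The best attainable instability has order $k\log(eN/k)$. The logarithm is a cost of pairing and not of distribution-freeness, since the runs statistic along the order $\iota$ is also distribution-free and changes by $O(k)$. By \eqref{eq:lower}, a rule with bounded $\Delta_N(1)$ must leave a positive fraction of the sample unmatched.

Three questions are not settled here. We have not shown that the exponent in Theorem \ref{thm:euclid}(b) is the smallest possible. Theorem \ref{thm:lower} concerns random resampling, and we do not know whether, for every perfect rule, roughly $\sqrt N/\log N$ adversarial deletions can overturn the sample. Finally, the tree matching uses the geometry crudely, and we make no claim about its power in small samples or high dimensions.

\appendix

\section{Proofs from Section \ref{sec:main}}

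\subsection{An Inequality on the Discrete Cube}\label{app:cube}

Let $U$ be a set of size $n$. For $S\subseteq U$ and $i\in U$, write $S^i=S\sd\{i\}$. In this subsection $S$ is a uniformly random subset of $U$. We work with fractional matchings, because the lemma will be applied to a smoothed version of the rule.

\begin{lem}\label{lem:cube}
Suppose that weights $g_e(S)\ge0$ are given for all pairs $e\subseteq U$ and all $S\subseteq U$, and that
\[
\sum_{e\ni v}g_e(S)\le1\quad\text{if }v\in S,\qquad\qquad\sum_{e\ni v}g_e(S)\le\tfrac13\quad\text{if }v\notin S.
\]
Then $G(S)=\{e:g_e(S)>2/3\}$ is a matching within $S$. If $\bar u$ is the expected number of points of $S$ that it leaves unmatched, then
\[
\mathcal I(g):=\E\sum_{i\in U}\sum_e\big(g_e(S^i)-g_e(S)\big)^2\ \ge\ \frac n{1728}\log\frac n{8\bar u}.
\]
\end{lem}

\begin{proof}
Since $|S|$ can be odd, $\bar u>0$. We may assume that $n\ge8\bar u$. Define
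\[
B(S,v)=\big\{j\in U:\ |g_e(S^j)-g_e(S)|\ge\tfrac16\text{ for some }e\ni v\big\},\qquad s(S,v)=|B(S,v)|,
\]
and put $\sigma=n^{-1}\E\sum_vs(S,v)$. Each pair has two ends, so
\begin{equation}\label{eq:sigma}
n\sigma\le72\,\mathcal I(g).
\end{equation}

\emph{Step 1: The chain.} Exactly one of $S,S^i$ contains $i$. Call $(S,i)$ \emph{active} if $i$ is matched in that set. In this case the component of $i$ in $G(S)\sd G(S^i)$ is a path $i=v_0,v_1,\ldots,v_m$ with $m\ge1$, whose edges alternate between the two matchings. Call it the \emph{chain} of $(S,i)$. Its last point $v_m$ belongs to both sets and is unmatched in one of them.

Each edge of the chain has weight above $2/3$ at one of $S,S^i$, and weight at most $1/3$ at the other. For the first edge this holds because $i$ is absent from one set. Each later edge shares an end with the preceding edge, which has weight above $2/3$ at the other set. Consequently
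\begin{equation}\label{eq:onchain}
i\in B(S,v_t)\cap B(S^i,v_t)\qquad(0\le t\le m).
\end{equation}
Put $w_t=\max\{s(S,v_t),s(S^i,v_t)\}\ge1$.

From now on, in probabilities and expectations, $i$ is uniform on $U$ and independent of $S$. Let $\mathcal A$ be the event that $(S,i)$ is active. The map $(S,i)\mapsto(S^i,i)$ preserves the distribution, the event $\mathcal A$, the chain and the numbers $w_t$. We refer to this as \emph{symmetry}.

\emph{Step 2: The two ends.} Since $v_0=i$ is uniform,
\begin{equation}\label{eq:start}
\E[\bm1_{\mathcal A}\log w_0]\le\E[s(S,i)+s(S^i,i)]=2\sigma.
\end{equation}
Also, $\P(\mathcal A^c)=2\bar u/n$. Let $x=n/(8\bar u)\ge1$. By \eqref{eq:onchain}, for fixed $S$, a point $v$ with $s(S,v)\le x$ lies on at most $x$ chains. Therefore the probability that $\mathcal A$ holds, $w_m\le x$, and $v_m$ is unmatched in $G(S)$ is at most $\bar ux/n$. By symmetry, $\P(\mathcal A,\,w_m\le x)\le2\bar ux/n=1/4$. Since $\P(\mathcal A^c)\le1/4$,
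\begin{equation}\label{eq:end}
\E[\bm1_{\mathcal A}\log w_m]\ge\frac12\log\frac n{8\bar u}.
\end{equation}

\emph{Step 3: Chains through a common point.} Fix $S$ and $v$. Let $J(S,v)$ be the set of $i\ne v$ for which $(S,i)$ is active and its chain contains $v$. For $i\in J(S,v)$, let $y_i$ be the point preceding $v$ on that chain, and set
\[
B_i=B(S,y_i)\cup B(S^i,y_i),\qquad w(i)=\max\{s(S,y_i),s(S^i,y_i)\}.
\]
We claim that
\begin{equation}\label{eq:tournament}
j\in B_i\quad\text{or}\quad i\in B_j\qquad\text{for all distinct }i,j\in J(S,v).
\end{equation}
There are three cases.
\begin{itemize}
\item If $y_i=y_j$, then $y_i$ lies on the chain of $(S,j)$. So $j\in B(S,y_i)$ by \eqref{eq:onchain}.
\item Suppose that $\{v,y_i\}\in G(S)$. Since $v$ lies on the chain of $(S,j)$, this pair is not in $G(S^j)$. It is therefore an edge of that chain, and again $j\in B(S,y_i)$. The case $\{v,y_j\}\in G(S)$ is the same with $i$ and $j$ exchanged.
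\item Otherwise $\{v,y_i\}\in G(S^i)$ and $\{v,y_j\}\in G(S^j)$ are distinct pairs containing $v$. At the set $S\sd\{i,j\}$, one of them has weight at most $1/2$. If it is the first, then $j\in B(S^i,y_i)$. If it is the second, then $i\in B(S^j,y_j)$.
\end{itemize}
This proves \eqref{eq:tournament}.

List the numbers $w(i)$, $i\in J(S,v)$, as $w_{(1)}\le w_{(2)}\le\cdots$. Apply \eqref{eq:tournament} to the first $r$ indices. Since $|B_i|\le2w(i)$, we get $\binom r2\le2rw_{(r)}$, and so $r\le4w_{(r)}+1\le5w_{(r)}$. With $\log^+=\max(\log,0)$, it follows that
\begin{equation}\label{eq:charge}
\sum_{i\in J(S,v)}\log^+\frac{s(S,v)}{w(i)}\ \le\ \int_0^\infty\log^+\frac{5s(S,v)}{r}\,\mathrm dr\ =\ 5s(S,v).
\end{equation}

\emph{Step 4: Summing along the chain.} On $\mathcal A$,
\[
\log\frac{w_m}{w_0}\le\sum_{t=1}^m\log^+\frac{s(S,v_t)}{w_{t-1}}+\sum_{t=1}^m\log^+\frac{s(S^i,v_t)}{w_{t-1}}.
\]
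By symmetry the two sums have the same expectation. Group the terms of the first by the point $v=v_t$, and use \eqref{eq:charge}:
\[
\E\Big[\bm1_{\mathcal A}\log\frac{w_m}{w_0}\Big]\le\frac2n\,\E\sum_v\sum_{i\in J(S,v)}\log^+\frac{s(S,v)}{w(i)}\le10\sigma.
\]
With \eqref{eq:start} and \eqref{eq:end}, this gives $24\sigma\ge\log(n/(8\bar u))$. The lemma follows from \eqref{eq:sigma}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first prove a version for sampling from a finite population, which the rule is allowed to know.

\begin{ppn}\label{ppn:finite}
Let $V$ be a finite set with $|V|\ge3N$, and let $M(X)$ be a matching within $X$ for each $N$-element set $X\subseteq V$. Let $u$ be the average number of unmatched points. Put $\delta(j)=\E|M(X)\setminus M(X')|$, where $(X,X')$ is uniform among pairs of $N$-element sets with $|X\setminus X'|=j$. Then, for an absolute constant $c>0$ and all $1\le k\le N$,
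\[
\delta(k)\ge ck\log\frac N{k+u}-k .
\]
\end{ppn}

\begin{proof}
We may assume that $N/(k+u)\ge2$, since otherwise the claim is trivial for $c\le1$.

\emph{Step 1: Comparing step sizes.} We have $\delta(j)=\frac12\E|M(X)\sd M(X')|$, so the triangle inequality applies. Suppose that $|X\setminus X'|=j\le k$. Remove $k-j$ random points from $X\cap X'$, and add $k$ random points from outside $X\cup X'$. The resulting set forms, with each of $X$ and $X'$, a uniform pair at distance $k$. Hence $\delta(j)\le2\delta(k)$. A larger change can be split into steps of size $k$ and one smaller step, so
\begin{equation}\label{eq:steps}
\delta(j)\le(2+j/k)\,\delta(k)\qquad(0\le j\le N).
\end{equation}

\emph{Step 2: Passing to the cube.} Choose a uniformly random list of $3N$ distinct elements of $V$, and identify them with their positions $1,\ldots,3N$. Let $U=[2N]$ and $n=2N$. For $S\subseteq U$, let $\widehat S$ consist of the first $N$ elements of $S\cup\{2N+1,\ldots,3N\}$. Let $f(S)$ be the set of pairs of $M(\widehat S)$ contained in $U$. This is a matching within $S$. The number of points of $S$ that it leaves unmatched is at most $\big||S|-N\big|$ plus the number left unmatched by $M(\widehat S)$.

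Let $S$ be uniform, and obtain $T$ from $S$ by flipping the membership of each element of $U$ independently with probability $\varepsilon=k/n\le1/4$. Given the list, define
\[
\nu=\E|f(S)\sd f(T)|,\qquad u_f=\E\,\#\{v\in S:v\text{ is unmatched in }f(S)\}.
\]
For fixed sets of positions $S,T$, the random list makes $(\widehat S,\widehat T)$ a uniform pair at some distance $j\le|S\sd T|$. Moreover $\E|S\sd T|=k$ and $\E\big||S|-N\big|\le\sqrt N$. Averaging over the list and using \eqref{eq:steps},
\begin{equation}\label{eq:avg}
\E\nu\le6\delta(k),\qquad\E u_f\le u+\sqrt N .
\end{equation}

\emph{Step 3: Smoothing.} Fix the list, and let $g_e(S)=\P(e\in f(T)\mid S)$. These weights satisfy the hypotheses of Lemma \ref{lem:cube}, because a point outside $S$ belongs to $T$ with probability $\varepsilon$.

Let $W_a$ be the sum, over all pairs $e$, of the squared Fourier--Walsh coefficients of degree $a$ of the function $S\mapsto\bm1\{e\in f(S)\}$. Put $\lambda=1-2\varepsilon$. Smoothing multiplies a coefficient of degree $a$ by $\lambda^a$, so Parseval's identity gives
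\[
\nu=2\sum_a(1-\lambda^a)W_a,\qquad\mathcal I(g)=4\sum_aa\lambda^{2a}W_a .
\]
Since $1-\lambda^a\ge(1-\lambda)a\lambda^a$, we obtain $\mathcal I(g)\le\nu/\varepsilon=n\nu/k$.

Next, $\E\sum_{e\in f(S)}(1-g_e(S))=\nu/2$. So, on average, at most $3\nu/2$ pairs of $f(S)$ have $g_e(S)\le2/3$, and therefore $\bar u\le u_f+3\nu$. Lemma \ref{lem:cube} now yields
\[
\frac\nu k\ge\frac1{1728}\log\frac N{4(u_f+3\nu)}.
\]

\emph{Step 4: Conclusion.} Put $x=\delta(k)/k$ and $L=N/(k+u)\in[2,N]$. By \eqref{eq:avg},
\[
\E(u_f+3\nu)\le u+\sqrt N+18kx\le(2+18x)N/\sqrt L .
\]
Average the last inequality of Step 3 over the list. Jensen's inequality gives
\[
6\cdot1728\,x\ \ge\ \tfrac12\log L-\log(8+72x)\ \ge\ \tfrac12\log L-\log8-9x .
\]
Thus $x+1\ge c\log L$, as required.
\end{proof}

To prove \eqref{eq:lower}, take $V$ to consist of $3N$ i.i.d.\ marked observations. Apply Proposition \ref{ppn:finite} conditionally on $V$ and the seed, and average using the convexity of $u\mapsto-\log(k+u)$. The pair $(X,X')$ has the law of the pooled samples in Definition \ref{def:rule}. A broken pair of points is also a broken pair of indices, unless it contains one of the $k$ resampled points. This costs at most $k$ more and proves \eqref{eq:lower}.

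For a perfect rule, \eqref{eq:lower} implies \eqref{eq:lowerperfect} when $k\le c_0N$, for a small absolute constant $c_0$. For the remaining range, note that $\Delta_N(j)\le2\Delta_N(k)$ whenever $j\le k$. Indeed, two samples that differ at $j$ indices can both be compared with a third, obtained by resampling a random set of $k$ indices containing those $j$. If $c_0N\ge1$, take $j=\lfloor c_0N\rfloor$. If $4\le N<1/c_0$, use
\[
2N\Delta_N(k)\ge N\Delta_N(1)\ge\Delta_N(N)=\frac{N(N-2)}{2(N-1)}.
\]
In both cases \eqref{eq:lowerperfect} follows after decreasing $c$. \qed

\subsection{Proof of Theorem \ref{thm:tree}}\label{app:tree}

The pair created at $v$, if there is one, depends only on the marked points in $I_v$. Consider the interval between the two observations adjacent to $I_v$, including those observations, and extend it to the end of $[0,1]$ if one of them is missing. If nothing is deleted from or inserted into this interval, then $I_v$ is unchanged and the pair survives.

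(a) If $|I_v|\ge t$, then the mark of $v$ exceeds the next $\lceil(t-1)/2\rceil$ marks on at least one side. Hence
\begin{equation}\label{eq:tail}
\P(|I_v|\ge t)\le4/t .
\end{equation}
Condition on the sequence of marks in sorted order. Each resampled observation has a uniform position, and each new observation falls in a uniform one of the $N+1$ gaps. So the interval of $v$ is affected with probability at most $\min(1,6k|I_v|/N)$. By \eqref{eq:tail},
\[
\Delta_N(k)\le\frac{6k}N\sum_v\E\min\{|I_v|,N/k\}\le Ck\log(eN/k).
\]
For the second assertion, keep only the pairs created at points $v$ with $|I_v|\le8N/u$. By \eqref{eq:tail}, at most $u$ points are unmatched on average. The same estimate applies with $\min\{|I_v|,N/k,8N/u\}$.

(b) The marks are independent of the observations, so the tree is a random binary search tree. Its number of levels $H$ is at most $C\log N$ with probability tending to one \cite{devroye}. A deletion or insertion affects the interval of $v$ only if $I_v$ contains the deleted point, or one of the two original observations adjacent to the modified location. Each observation lies in at most $H$ runs $I_v$. Thus $k$ changes break at most $3kH$ pairs and create at most $3kH+k$.

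If $k\le k_N$, the counts therefore move by $o_P(\sqrt N)$, uniformly over the modifications. Their null means move by $O(k_N)$, and their null covariance divided by $N$ keeps the same invertible limit. So under $H_0$ both $Q_{K,N}$ and $S_{K,N}$ move by $o_P(1)$, uniformly. The claim follows from their continuous limit laws.

(c) As in \cite{acp,ambz}, we use a mixture representation. Draw $N$ independent labels with probabilities $N_s/N$, and draw each observation from the distribution of its label. This sample can be coupled with the data so that the two differ by $O_P(\sqrt N)$ deletions and insertions. By (b), it suffices to treat the mixture sample.

Let $\phi=\sum_ap_af_a$ and $\pi_s=p_sf_s/\phi$. Given the observations and marks, the labels are independent, and their probabilities converge uniformly to $\pi_s(Z_i)$. Writing $M(i)$ for the partner of $i$,
\[
\frac{a_{st}}N=\frac1N\sum_i\pi_s(Z_i)\,\pi_t(Z_{M(i)})+o_P(1).
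\]
The runs on one level of the tree span disjoint subintervals of $[0,1]$, so
\[
\sum_i|\iota(Z_i)-\iota(Z_{M(i)})|\le2H=o_P(N).
\]
As $\iota$ is a Borel injection, $\pi_t$ can be approximated in $L^1(\phi)$ by Lipschitz functions of $\iota$. Each observation is the partner of exactly one other, and its density is at most $2\phi$ for large $N$. It follows that $N^{-1}\sum_i|\pi_t(Z_{M(i)})-\pi_t(Z_i)|\xrightarrow{P}0$. The law of large numbers gives $a_{st}/N\xrightarrow{P}\int\pi_s\pi_t\phi$.

Consequently $R_{K,N}/N\xrightarrow{P}\frac12(1-\sum_s\int\pi_s^2\phi)$. Under an alternative, some $\pi_s$ is nonconstant, and this limit is strictly below the null value $\frac12(1-\sum_sp_s^2)$. Hence $Q_{K,N}\to-\infty$ in probability. The Cauchy--Schwarz inequality gives $S_{K,N}\ge Q_{K,N}^2$, so both tests are consistent. \qed

\section{Proofs from Section \ref{sec:euclid}}\label{app:euclid}

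Let $\mathcal Z$ be the pooled sample. For $D\subseteq\mathcal Z$ of even size, let $M_D$ be the minimum matching of $\mathcal Z\setminus D$. Let $P_D$ be the number of its \emph{pure} pairs, those whose two labels agree. Put $\theta=\sum_s(N_s/N)^2$.

If $|D|=O(\sqrt N)$, the null mean of the pure count for the reduced class sizes is $\theta N/2+O(\sqrt N)$, and its null variance is $O(N)$. Since $S_{K,N}\ge Q_{K,N}^2$, both tests reject once
\begin{equation}\label{eq:goal}
(P_D-\theta N/2)/\sqrt N
\end{equation}
exceeds a sufficiently large constant.

Given $\mathcal Z$, the labels are uniformly arranged. They can be coupled with i.i.d.\ labels having probabilities $N_s/N$ so that $O_P(\sqrt N)$ labels differ: draw the i.i.d.\ labels, and correct the class sizes at random positions. This changes all the $P_D$ by $O_P(\sqrt N)$, uniformly in $D$. It therefore suffices to make \eqref{eq:goal} arbitrarily large with i.i.d.\ labels, which we use from now on.

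\subsection{Proof of Proposition \ref{ppn:line}}

On the line the minimum matching pairs consecutive points. Fix $J$, and split the sorted sample into $J$ blocks of even lengths $N/J+O(1)$. Consider a block with labels $L_1,\ldots,L_b$. Deleting its first and last points leaves the pairs in the other blocks unchanged, and increases the pure count by
\[
\sum_{i=1}^{b-1}(-1)^i\,\bm1\{L_i=L_{i+1}\}.
\]
By the central limit theorem for $1$-dependent variables, this sum divided by $\sqrt b$ tends to $N(0,\tau^2)$, where
\[
\tau^2=\sum_sp_s^2+\Big(\sum_sp_s^2\Big)^2-2\sum_sp_s^3\ \ge\ \sum_sp_s^2(1-p_s)^2>0.
\]
Make the deletions in just those blocks where the sum is positive. This uses at most $2J\le k_N$ deletions for large $N$. The total gain divided by $\sqrt N$ converges in law to $\tau J^{-1/2}\sum_{j\le J}\max(\xi_j,0)$, with independent standard normal $\xi_j$. This tends to infinity in probability as $J\to\infty$. Since $P_\emptyset=\theta N/2+O_P(\sqrt N)$, the result follows. \qed

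\subsection{Short Edges and Long Chains}

After a change of scale, the density is bounded above and below on $\mathcal Q=[0,1]^d$. Put $\mathcal Q'=[1/4,3/4]^d$ and
\[
r=N^{-1/d},\qquad h=C_1r(\log N)^{1/d},\qquad\ell=3h^2/r,
\]
with $C_1$ a large constant. Call an observation \emph{isolated} if all other observations are at distance at least $r$ from it. Let $\mathcal E$ be the event that every ball of radius $h$ inside $\mathcal Q$ contains two isolated observations, and every ball of radius $2\ell$ centered in $\mathcal Q'$ contains at most $C_2\log^2N$ observations.

\begin{lem}\label{lem:short}
For suitable $C_1,C_2$, $\P(\mathcal E)\to1$. On $\mathcal E$, for large $N$, if the points of $D$ are more than $2h$ apart, then every pair of $M_D$ with an end in $\mathcal Q'$ has length less than $2\ell$.
\end{lem}

\begin{proof}
Partition $\mathcal Q$ into at most $N$ equal cells of diameter between $h/2$ and $h$. Each cell contains at least $cC_1^d\log N$ disjoint cubes of side $3r$. Call such a cube good if it contains exactly one observation, and this lies in the concentric cube of side $r$. That observation is isolated.

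If the sample size is Poisson with mean $N$, the cubes are good independently, with probabilities bounded below. For large $C_1$, a given cell has fewer than two good cubes with probability at most $N^{-3}$. Conditioning the sample size to equal $N$ costs a factor $O(\sqrt N)$, so a union bound gives the first requirement of $\mathcal E$. The second follows from the Chernoff bound on a grid of mesh $\ell$, since $N\ell^d\asymp\log^2N$.

Suppose now that $\{a,b\}\in M_D$, $a\in\mathcal Q'$ and $|a-b|\ge2\ell$. Let $z$ and $b'$ be the points of the segment from $a$ to $b$ at distances $\ell$ and $2\ell$ from $a$. Put $\psi(t)=\sqrt{\ell^2+t^2}-\ell$. The triangle inequality and the parallelogram law give, for every $x$,
\begin{equation}\label{eq:excess}
|a-x|+|x-b|-|a-b|\le|a-x|+|x-b'|-2\ell\le2\psi(|x-z|).
\end{equation}
The ball of radius $h$ about $z$ contains an isolated observation $y\notin D$. As $h<\ell$, it is neither $a$ nor $b$. Let $y'$ be its partner and $t=|y-y'|\ge r$.

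Neither of the other two pairings of $a,b,y,y'$ is shorter. Adding these two inequalities and using \eqref{eq:excess} gives $t\le\psi(h)+\psi(h+t)$. Since $\psi$ is $1$-Lipschitz, the same inequality holds with $r$ in place of $t$. But $r\le h$, so
\[
r\le\psi(h)+\psi(2h)\le\frac{5h^2}{2\ell}=\frac{5r}6,
\]
a contradiction.
\end{proof}

\begin{lem}\label{lem:long}
Let $M_1,M_2$ be perfect matchings of finite sets $\mathcal Z_1,\mathcal Z_2$, in which every pair meeting $\mathcal Q'$ has length less than $2\ell$. Suppose that a closed ball of radius $\rho$ lies in $\mathcal Q'$, and that its center is the only point of $\mathcal Z_1\sd\mathcal Z_2$ in it. Then at least $\lfloor\rho/(2\ell)\rfloor$ points of $\mathcal Z_1\cap\mathcal Z_2$ in the ball have different partners in $M_1$ and $M_2$.
\end{lem}

\begin{proof}
In $M_1\sd M_2$, the points of $\mathcal Z_1\sd\mathcal Z_2$ have degree one, and all other points have degree zero or two. The path starting at the center must therefore end outside the ball. Its first $\lfloor\rho/(2\ell)\rfloor$ steps stay inside.
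\end{proof}

\subsection{Proof of Theorem \ref{thm:euclid}}

Throughout, $\rho=c_1k^{-1/d}$ with $c_1$ a small constant.

(a) Call one of the $k$ removed points good if it lies in $[1/3,2/3]^d$ and is more than $2\rho$ from the other $2k-1$ removed or inserted points. Each removed point is good with probability bounded below. Both samples satisfy $\mathcal E$ with probability tending to one. Apply Lemma \ref{lem:short} with $D=\emptyset$ to each sample, and Lemma \ref{lem:long} to the disjoint balls about the good points. This gives $\Delta_N(k)\ge ck\rho/\ell-2k$. Since also $\Delta_N(k)\ge ck$ by Theorem \ref{thm:lower}, we get $\Delta_N(k)\ge ck\rho/\ell$, which is the claim.

(b) We use Talagrand's Sudakov minoration for Bernoulli processes \cite{tal}: if vectors $t_1,\ldots,t_m$ satisfy $\|t_i\|_\infty\le1$ and $\|t_i-t_j\|_2\ge a$ for $i\ne j$, and the $\epsilon_v$ are independent fair signs, then
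\begin{equation}\label{eq:sudakov}
\E\max_{i\le m}\sum_vt_i(v)\epsilon_v\ \ge\ c\min\{a\sqrt{\log m},\,a^2\},
\end{equation}
with $c$ absolute. Let $k=\lfloor N^{(d-1)/(2d-1)}\log^4N\rfloor=o(\sqrt N)$, and condition on a pooled sample in $\mathcal E$.

\emph{Step 1: Many distant matchings.} Since $h=o(\rho)$, we can choose observations $x_1,\ldots,x_k$ whose closed balls of radius $\rho$ are disjoint and lie in $\mathcal Q'$. Let $W$ be the set of other observations in these balls.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ in $\{0,1\}^k$ has at most $2^ke^{-k/8}$ elements. A greedy choice therefore gives a family $\mathcal D$ of at least $e^{k/10}$ subsets of $\{x_1,\ldots,x_k\}$, each of even size, with pairwise symmetric differences of size at least $k/4$. By Lemmas \ref{lem:short} and \ref{lem:long}, for distinct $D,D'\in\mathcal D$, at least
\[
b=\frac k4\Big\lfloor\frac\rho{2\ell}\Big\rfloor
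\]
points of $W$ have different partners in $M_D$ and $M_{D'}$.

\emph{Step 2: A set containing no pair.} On $\mathcal E$, a greedy coloring splits $W$ into $\Lambda\le C\log^2N$ classes, in each of which the points are at least $2\ell$ apart. By Lemma \ref{lem:short}, no pair of any $M_D$, $D\in\mathcal D$, lies within a color class.

Put $b'=b/(2\Lambda)$. For each class, choose a maximal subfamily of $\mathcal D$ in which any two matchings give different partners to at least $b'$ points of that class. Assign to each $D\in\mathcal D$, for each class, a member of that subfamily from which it differs at fewer than $b'$ points of the class. Two sets with the same assignments would differ at fewer than $b$ points of $W$. So the product of the sizes of the subfamilies is at least $|\mathcal D|$.

Hence some class $U$ has a subfamily $\mathcal C$ with $\log|\mathcal C|\ge k/(10\Lambda)$. Our choice of $k$ gives $b'/k\to\infty$ and, since $d\ge2$,
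\begin{equation}\label{eq:product}
\frac{b'k}\Lambda\ \ge\ \frac{ck^2(N/k)^{1/d}}{(\log N)^{4+2/d}}\ \ge\ cN(\log N)^{4-6/d}\ \ge\ cN\log N .
\end{equation}
All the choices so far are independent of the labels.

\emph{Step 3: A Bernoulli process.} Generate the i.i.d.\ labels on $U$ as follows. Each $v\in U$ is \emph{free} with probability $q=\min(p_1,p_2)$. A free point receives label $1$ or $2$ according as a fair sign $\epsilon_v$ is $+1$ or $-1$. Any other point of $U$ receives a label from the distribution that makes the overall probabilities $N_s/N$. This distribution exists for large $N$.

Let $\mathcal F$ record which points are free, and the labels of all other observations. No pair has two free ends, so
\[
P_D=\E[P_D\mid\mathcal F]+\frac12\sum_{v\in U}t_D(v)\epsilon_v .
\]
Here $t_D(v)$ is $+1$ if $v$ is free and its partner in $M_D$ has label $1$, it is $-1$ if $v$ is free and that partner has label $2$, and it is $0$ otherwise.

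Fix distinct $D,D'\in\mathcal C$. There are at least $b'$ triples consisting of a point of $U$ and its two distinct partners. Each triple meets at most two others, so at least $b'/3$ of them are disjoint. For these triples, independently and with probability bounded below, $t_D(v)=1$ and $t_{D'}(v)=-1$. By the Chernoff bound, with probability at least $1-4^ke^{-cb'}\to1$,
\begin{equation}\label{eq:separated}
\|t_D-t_{D'}\|_2^2\ge cb'\qquad\text{for all distinct }D,D'\in\mathcal C .
\end{equation}

\emph{Step 4: Conclusion.} Let $m_D=\E[P_D\mid\mathcal F]-\theta N/2$, and let $\bar m$ be the average of $|m_D|$ over $\mathcal C$. Since $P_D$ is binomial with mean $\theta(N-|D|)/2$, we have $\E\bar m\le2\sqrt N$. At least half of the members of $\mathcal C$ satisfy $|m_D|\le2\bar m$.

When \eqref{eq:separated} holds, apply \eqref{eq:sudakov} to these members, conditionally on $\mathcal F$. When it fails, the expected maximum of the Bernoulli sums is still nonnegative. By \eqref{eq:product} and $b'\ge k$,
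\[
\E\max_{D\in\mathcal C}P_D-\frac{\theta N}2\ \ge\ c\sqrt{N\log N}-4\sqrt N .
\]
Changing one label changes $\max_{D\in\mathcal C}P_D$ by at most one, so its variance is at most $N$ by the Efron--Stein inequality. Therefore the maximum of \eqref{eq:goal} over $D\in\mathcal C$ tends to infinity in probability. \qed

\begin{thebibliography}{99}

\bibitem{ambz} D. Agarwal, S. Mukherjee, B. B. Bhattacharya and N. R. Zhang, Distribution-free multisample test based on optimal matching with applications to single cell genomics, arXiv:1906.04776, 2019.

\bibitem{acp} E. Arias-Castro and B. Pelletier, On the consistency of the crossmatch test, \emph{J. Statist. Plann. Inference} 171 (2016), 184--190.

\bibitem{berger} A. Berger, W. Kuszmaul, A. Polak, J. Tidor and N. Wein, Memoryless worker-task assignment with polylogarithmic switching cost, \emph{Proc. ICALP}, 2022.

\bibitem{bgm} T. Broderick, R. Giordano and R. Meager, An automatic finite-sample robustness metric: when can dropping a little data make a big difference?, arXiv:2011.14999, 2020.

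\bibitem{dbs} N. Deb, B. B. Bhattacharya and B. Sen, Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport, arXiv:2104.01986, 2021.

\bibitem{devroye} L. Devroye, A note on the height of binary search trees, \emph{J. ACM} 33 (1986), 489--498.

\bibitem{es} B. Efron and C. Stein, The jackknife estimate of variance, \emph{Ann. Statist.} 9 (1981), 586--596.

\bibitem{fr} J. H. Friedman and L. C. Rafsky, Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests, \emph{Ann. Statist.} 7 (1979), 697--717.

\bibitem{gsbg} A. Ghosh, V. Sherkar, B. Banerjee and A. K. Ghosh, High-dimensional two-sample testing: from optimal transport to optimal derangements, arXiv:2610.38519, 2026.

\bibitem{hpps} A. E. Holroyd, R. Pemantle, Y. Peres and O. Schramm, Poisson matching, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009), 266--287.

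\bibitem{hs} Z. Huang and B. Sen, A kernel measure of dissimilarity between $M$ distributions, arXiv:2210.00634, 2022.

\bibitem{kusz} W. Kuszmaul, Strongly history-independent storage allocation: new upper and lower bounds, \emph{Proc. FOCS}, 2023.

\bibitem{petrie} A. Petrie, Graph-theoretic multisample tests of equality in distribution for high dimensional data, \emph{Comput. Statist. Data Anal.} 96 (2016), 145--158.

\bibitem{rosen} P. R. Rosenbaum, An exact distribution-free test comparing two multivariate distributions based on adjacency, \emph{J. R. Stat. Soc. Ser. B} 67 (2005), 515--530.

\bibitem{sa} R. Seidel and C. R. Aragon, Randomized search trees, \emph{Algorithmica} 16 (1996), 464--497.

\bibitem{sr} K. J. Supowit and E. M. Reingold, Divide and conquer heuristics for minimum weighted Euclidean matching, \emph{SIAM J. Comput.} 12 (1983), 118--143.

\bibitem{tal} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, Springer, 2014, Chapter 5.

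\bibitem{vy} N. Varma and Y. Yoshida, Average sensitivity of graph algorithms, \emph{Proc. SODA}, 2021.

\bibitem{ww} A. Wald and J. Wolfowitz, On a test whether two samples are from the same population, \emph{Ann. Math. Statist.} 11 (1940), 147--162.

\bibitem{yz} Y. Yoshida and S. Zhou, Sensitivity analysis of the maximum matching problem, \emph{Proc. ITCS}, 2021.

\end{thebibliography}

\end{document}
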